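# FALSE LIMITS OF SEQUENTIAL UNCONSTRAINED METHODS: THE SMOOTH REGIONS ON WHICH A BARRIER CAN AVOID THEM

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. A Necessary Condition for the General Auxiliary Function
3. Consequences for Interior and Exterior Penalty Functions
4. Faithful Interior Functions for Convex Regions

## 1. INTRODUCTION

The purpose of this paper is to decide when the local convergence theorem for interior auxiliary functions has a converse. The problem is

(A) minimize $f(x)$ subject to $x\in R$,

where $R\subset E^n$, $n\ge2$, is compact and is the closure of its interior $R^o$.

Fiacco [5] isolated four properties of a barrier term $I(x,r)$. They ensure that every compact isolated set of local solutions of (A) attracts local minima of $f(x)+I(x,r)$ as $r\to0$. They also leave $I$ almost arbitrary. We ask whether this freedom can be used to ensure that nothing else attracts local minima.

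Call a limit of such local minima a *false limit* if some neighborhood of it contains no local solution of (A). Call $I$ *faithful* if no quadratic objective has a false limit. The function $I$ may be tailored to $R$, but must serve for all quadratic $f$. Degree two is the significant case. For linear objectives on a convex region any convex barrier will do, while for cubic objectives on a smooth region none will (Corollary 3 in Section 3).

False limits occur with a single smooth constraint. Near the origin, take
$$f=x_2(1-x_1)-x_1^2,\qquad y\equiv x_2-x_1^2-2x_1^3\ge0 .$$
On the boundary $f=x_1^3-2x_1^4$, so there is no local solution near the origin. Minimizing $f-r\ln y$ over $y$ leaves $x_1^3-2x_1^4+r\ln(1-x_1)$, up to a constant. This has a local minimum at $x_1\sim\sqrt{r/3}$.

Our principal result is the following.

> *A compact connected region with $C^4$ boundary admits a faithful barrier if and only if it is a convex region in the plane or an ellipsoid. In the plane, every convex body admits one, with no smoothness assumption.*

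The negative half covers all of Fiacco's functions, including nonconvex and nondifferentiable ones. The planar barrier is explicit, convex and of class $C^2$. Its level curves near the boundary are the curves of buoyancy of $R$. We do not classify nonsmooth regions of dimension three or more.

The closest earlier work is that of Gould and Toint [7]. They gave a bound-constrained quadratic program in which local minima of the logarithmic barrier function converge to a point violating the strong second-order necessary condition. Andreani and Secchin [1] did the same for an augmented Lagrangian. Fischer, Haeser and Silveira [6] designed a penalty method that attains this condition under further hypotheses. These results concern particular functions, and their difficulty comes from vanishing multipliers. The false limits constructed here have one active constraint and a positive multiplier, and they satisfy the second-order necessary conditions. The obstruction is of third order. I know of no earlier determination of the regions on which it can be removed.

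Section 2 derives a condition on the boundary that any faithful function imposes. Section 3 shows that for $n\ge3$ this condition singles out ellipsoids, and applies it to the conventional interior and exterior penalty functions. Section 4 constructs the faithful functions.

## 2. A Necessary Condition for the General Auxiliary Function

We recall the two classes of [5, Section 4].

**Defining Properties of $I(x,r)$.** An *$I$-function* is continuous in $x\in R^o$ for each $r>0$, and tends to $+\infty$ as $x$ approaches $\partial R$. It tends to $0$ at each point of $R^o$ as $r\to0$. Finally, $\liminf I(x^k,r_k)\ge0$ whenever $x^k\in R^o$ converges and $r_k\to0$.

**Defining Properties of $O(x,t)$.** An *$O$-function* is continuous in $x\in E^n$ for each $t>0$, and tends to $0$ at each point of $R$ as $t\to\infty$. If $x^k\to\bar x$ and $t_k\to\infty$, then $\liminf O(x^k,t_k)$ is nonnegative, and is $+\infty$ when $\bar x\notin R$.

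False limits and faithfulness are defined for $O$-functions as for $I$-functions. We do not require the limit itself to be a local solution. By [5, Theorem 3.1] and a diagonal choice, any limit of strict local solutions is a limit of local minima for every $I$-function.

Fix any sequence $r_k\to0$ or $t_k\to\infty$. Write $J_k$ for $I(\cdot,r_k)$, extended by $+\infty$ outside $R^o$, or for $O(\cdot,t_k)$. Then $J_k$ is continuous with values in $(-\infty,+\infty]$.

Suppose that, near some boundary point, $R$ is given by $x_n\ge h(z)$, where $z=(x_1,\dots,x_{n-1})$ is near $0$ and $h\in C^4$. We use the coordinates $(z,y)$, with $y=x_n-h(z)$ and $|y|\le y_0$. Put $H=D^2h(0)$ and $C=D^3h(0)$.

We treat four kinds of function. To each we attach a closed cone $\Sigma$ of vectors $(\xi,\eta)\in E^{n-1}\times E^1$.

- **(a)** Any $I$-function. Here $\Sigma=\{\eta\ge0\}$.
- **(b)** An $I$-function of the form $j(g(x),r)$, where $g\in C^2$, $g>0$ in $R^o$, and $g=0$, $\nabla g\ne0$ on $\partial R$. Let $\gamma(z)$ be the value of $\partial g/\partial x_n$ on the boundary. Here $\Sigma$ is the ray through $(-\nabla\ln\gamma(0),1)$.
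- **(c)** Any $O$-function that is differentiable in $x$. Here $\Sigma=E^n$.
- **(d)** A function of kind (c) that vanishes on $R$. Here $\Sigma=\{\eta\le0\}$.

**Definition.** A *fold pair* $(v,b)$ consists of a unit vector $v\in E^{n-1}$ and a scalar $b$ such that $C(v,v,v)+3bH(v,v)>0$.

**Lemma 2.1. Existence of a False Limit.** *Suppose that for each nonzero $(\xi,\eta)\in\Sigma$ there is a fold pair with $\xi\cdot v+\eta b<0$. Then there is a quadratic $f$ such that, along a subsequence, local minima of $f+J_k$ converge to a false limit.*

**Proof.** By compactness there are finitely many fold pairs $(v_j,b_j)$ and an $\epsilon\in(0,1)$ such that
$$\min_j\,(\xi\cdot v_j+\eta b_j)\le-2\epsilon\,|(\xi,\eta)| \tag{2.1}$$
throughout a conic neighborhood of $\Sigma$. Let $\beta=\max|b_j|$. Let $W$ be a small closed ball about $(0,1)$ in $E^{n-1}\times E^1$, such that $\frac12\le u\le2$ and $|u-1|\beta\le\epsilon$ for $(p,u)\in W$.

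*Step 1. Trial objectives.* Take $(p,u)\in W$ and one of the chosen pairs $(v,b)$. Write $\zeta=z-p=sv+\omega$ with $\omega\perp v$, and define the quadratic
$$f(x)=u\Big[(1+bs)\big(x_n-h(p)-Dh(p)\zeta\big)-\tfrac12D^2h(p)(\zeta,\zeta)\Big]+\tfrac12|\omega|^2 .$$
In the coordinates $(z,y)$,
$$f=u(1+bs)\,y+F(\zeta),$$
where
$$F(\zeta)=\tfrac12|\omega|^2+u\big[\tfrac16D^3h(p)(\zeta,\zeta,\zeta)+\tfrac12bs\,D^2h(p)(\zeta,\zeta)\big]+O(|\zeta|^4).$$
Let $a$ be the coefficient of $s^3$ in this expansion. If $W$ is small, the fold inequality gives $0<a_0\le a\le a_1$ for all $(p,u)\in W$ and all the chosen pairs. Uniformly in these parameters,
$$\partial_sF=3as^2+O(|\omega||\zeta|+|s|^3),\qquad \nabla_\omega F=\omega+O(|\zeta|^2), \tag{2.2}$$
$$\partial_s^2F=6as+O(|\omega|+s^2),\qquad \partial_s\nabla_\omega F=O(|\zeta|),\qquad \nabla_\omega^2F=\mathrm{Id}+O(|\zeta|). \tag{2.3}$$

Near $\hat p=(p,h(p))$ we have $\partial f/\partial y>0$, so a local solution there lies on $y=0$ and minimizes $F$ locally. By (2.2), the only critical point of $F$ near $0$ is $0$. It is not a minimum, since $F(sv)=as^3+O(s^4)$. Hence **some neighborhood of $\hat p$ contains no local solution.**

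A *well* of a function will mean a compact set on which its minimum is strictly less than its minimum on the boundary of the set. A well contains a local minimum. Let $G_N$ be the set of $(p,u)\in W^o$ with the following property: for one of the chosen pairs and some $k\ge N$, the function $f+J_k$ has a well inside the open ball of radius $1/N$ about $\hat p$. The set $G_N$ is open. We show that it is dense.

Choose $0<\kappa_1<\kappa_2$, and then $c\in(0,1)$, such that
$$a_1\kappa_1^2<\epsilon,\qquad a_0\kappa_2^2>1+2\beta,\qquad 6(1+4\beta^2)\sqrt c<a_0\kappa_1. \tag{2.4}$$

*Step 2. A minorant of the penalty term.* Fix $w_0\in W^o$ and a small $\delta>0$. Let $w$ be either $w_0$ or $w_0+(0,\delta)$. On $W\times[-y_0,y_0]$ minimize
$$\Lambda(z,\lambda,y)=\lambda y+J_k(z,y)-\varphi(z,\lambda),\qquad \varphi(z,\lambda)=-c\,|(z,\lambda)-w|^3 .$$
As $k\to\infty$, the defining properties and compactness give $\lambda y+J_k\ge-o(1)$ uniformly. They also give $\lambda y+J_k\ge\delta/2-o(1)$ uniformly where $|y|\ge\delta$. Evaluating $\Lambda$ at $(w_0,y')$, with $y'>0$ arbitrarily small, gives $\min\Lambda\le c\delta^3+o(1)$.

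We may therefore fix $k\ge N$ so large that, for both choices of $w$, every minimizer $(z_1,\lambda_1,y_1)$ satisfies
$$\rho\equiv|(z_1,\lambda_1)-w|<2\delta,\qquad |y_1|<\delta .$$
Let $(\xi,\eta)=\nabla\varphi(z_1,\lambda_1)$. Stationarity in $\lambda$ gives $\eta=y_1$.

We can arrange that $\rho>0$. For kinds (a) and (b) this is automatic, since $\eta=y_1>0$. For kinds (c) and (d), $\rho=0$ would give $y_1=0$, $(z_1,\lambda_1)=w$ and $\partial_yJ_k(z_1,0)=-\lambda_1$. This cannot hold for both choices of $w$.

Next we check that (2.1) applies to $(\xi,\eta)$. This is clear for (a) and (c). For (d) we have $y_1\le0$, because $\lambda y+J_k=\lambda y$ for $y\ge0$. For (b), let $y=Y(z)$ be the level surface of $g$ through $(z_1,y_1)$. The function $J_k$ is constant on it, so $\xi=\lambda_1\nabla Y(z_1)$. Since $g$ vanishes on $y=0$,
$$\nabla Y(z_1)=-y_1\big(\nabla\ln\gamma(z_1)+o(1)\big)\qquad(\delta\to0).$$
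So $(\xi,\eta)$ lies in the conic neighborhood of $\Sigma$, provided $W$ was taken small at the outset and $\delta$ is small.

Put $\sigma=\sqrt c\,\rho$. Then
$$|(\xi,\eta)|=3\sigma^2,\qquad \|D^2\varphi(z_1,\lambda_1)\|=6\sqrt c\,\sigma. \tag{2.5}$$
Let $(v,b)$ be a pair attaining the minimum in (2.1).

*Step 3. Fitting an objective to the minorant.* For a small vector $\zeta=sv+\omega$, set $p=z_1-\zeta$ and $u=\lambda_1/(1+bs)$. The coefficient of $y$ in the corresponding $f$ is then
$$\lambda(z)=\lambda_1+ub\,v\cdot(z-z_1).$$
With $\Theta(z)=F(z-p)+\varphi(z,\lambda(z))$ we have the identity
$$f+J_k=\Theta(z)+\Lambda(z,\lambda(z),y). \tag{2.6}$$
We shall choose $\zeta$ so that $\Theta$ has a strict local minimum at $z_1$.

The vector $\nabla\Theta(z_1)=\nabla F(\zeta)+\xi+\eta ub\,v$ depends continuously on $\zeta$. By (2.1) and (2.5), the vector $\xi+\eta ub\,v$ has $v$-component at most $-3\epsilon\sigma^2$ and length at most $3(1+2\beta)\sigma^2$. Let $\zeta$ range over the box
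$$\kappa_1\sigma\le s\le\kappa_2\sigma,\qquad |\omega_i|\le\sigma^{3/2},$$
where the $\omega_i$ are orthonormal coordinates on $v^\perp$. On this box (2.2) gives $\partial_sF=3as^2+O(\sigma^{5/2})$ and $\nabla_\omega F=\omega+O(\sigma^2)$. By (2.4), when $\delta$ is small, each component of $\nabla\Theta(z_1)$ has opposite signs on the corresponding opposite faces. The Poincaré–Miranda theorem supplies a $\zeta$ with $\nabla\Theta(z_1)=0$.

For this $\zeta$, (2.3) shows that the least eigenvalue of $D^2F(\zeta)$ is at least $6a_0\kappa_1\sigma-O(\sigma^{3/2})$. The Hessian of $\varphi(z,\lambda(z))$ at $z_1$ has norm at most $6(1+4\beta^2)\sqrt c\,\sigma$, which is less than $a_0\kappa_1\sigma$. Hence $D^2\Theta(z_1)$ is positive definite.

In (2.6), the first term has a strict local minimum at $z_1$. The second attains its least value at $(z_1,y_1)$ and is strictly greater when $|y|=\delta$. So a small closed ball about $z_1$, multiplied by $[-\delta,\delta]$, is a well of $f+J_k$. It lies within $O(\delta)$ of $\hat p$, and $(p,u)$ lies within $O(\delta)$ of $w_0$. Since $\delta$ can be arbitrarily small, $G_N$ is dense.

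*Step 4. Conclusion.* By Baire's theorem some $(p,u)$ belongs to every $G_N$. One of the finitely many pairs serves for infinitely many $N$. For the corresponding $f$, local minima of $f+J_k$ converge to $\hat p$ along a subsequence. By Step 1, $\hat p$ is a false limit.

Q.E.D.

The use of a smooth minorant in place of derivatives is borrowed from the theory of viscosity solutions [3]. At $\hat p$ the multiplier is $u>0$ and $D^2F(0)$ is positive semidefinite, as asserted in the Introduction.

**Theorem 2.1. The Boundary Condition Imposed by a Faithful Function.** *Suppose that a function of one of the kinds (a)–(d) is faithful, and that $H\ne0$. Then there is $(\xi,\eta)\in\Sigma$, with $\eta\ne0$, such that $\eta H$ is positive semidefinite and*
$$\eta\,C(v,v,v)=3H(v,v)\,(\xi\cdot v)\qquad\text{for all }v. \tag{2.7}$$

**Proof.** By Lemma 2.1, some nonzero $(\xi,\eta)\in\Sigma$ satisfies $\xi\cdot v+\eta b\ge0$ for all fold pairs. Take a unit vector $v$ with $H(v,v)\ne0$. The admissible values of $b$ form a half-line with endpoint $-C(v,v,v)/(3H(v,v))$.

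Letting $b$ go to infinity along this half-line gives $\eta H(v,v)\ge0$. Letting $b$ go to the endpoint gives
$$\xi\cdot v-\frac{\eta\,C(v,v,v)}{3H(v,v)}\ge0 .$$
The left side is odd in $v$, so it vanishes. Thus (2.7) holds on a dense set of $v$, and hence for all $v$. If $\eta$ were $0$, then (2.7) would force $\xi=0$.

Q.E.D.

The theorem says that the quadratic form $H$ must divide the cubic form $C$. For $n=2$ these are forms in one variable, and divisibility is automatic. For $n\ge3$ it is a severe restriction.

## 3. Consequences for Interior and Exterior Penalty Functions

In this section $R$ is compact and connected, with $C^4$ boundary. Let $K$ be the Gauss curvature of $\partial R$. If $g$ vanishes on the graph of $h$, and $\gamma=\partial g/\partial x_n>0$ there, then
$$K\,|\nabla g|^{n+1}=\gamma^{n+1}\det D^2h. \tag{3.1}$$
Suppose $D^2h$ is positive definite and $D^3h(v,v,v)=3D^2h(v,v)\,(\xi\cdot v)$ for all $v$. Then
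$$h_{ijk}=h_{ij}\xi_k+h_{jk}\xi_i+h_{ki}\xi_j, \tag{3.2}$$
and contraction with the inverse matrix $(h^{ij})$ gives
$$\nabla\ln\det D^2h=(n+1)\,\xi. \tag{3.3}$$

The next lemma is the classical theorem of Maschke, Pick and Berwald (see [11]). We include a proof, since we need it for $C^4$ surfaces and with a normalization.

**Lemma 3.1. Recognition of Quadrics.** *Let $n\ge3$. Suppose that at each point of an open set $D^2h$ is positive definite and (3.2) holds for some $\xi$. Then locally there is a polynomial $q$ of degree at most two that vanishes on the graph and satisfies $\partial q/\partial x_n>0$ and $K|\nabla q|^{n+1}=1$ there.*

**Proof.** Let $w=(\det D^2h)^{-1/(n+1)}$, a $C^2$ function. By (3.3) we have $\nabla w=-w\xi$, so (3.2) becomes
$$(wh_{ij})_k+h_{jk}w_i+h_{ik}w_j=0. \tag{3.4}$$
Differentiate in $z_l$, and subtract the same equation with $k$ and $l$ interchanged. This gives
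$$h_{jk}w_{il}+h_{ik}w_{jl}=h_{jl}w_{ik}+h_{il}w_{jk}.$$
Contraction with $h^{jk}$ shows that $w_{il}=\mu h_{il}$ for a continuous function $\mu$.

In the local coordinates $Z=\nabla h$ this reads $\partial w_i/\partial Z_l=\mu\delta_{il}$. So $w_i$ depends only on $Z_i$. Since $n-1\ge2$, the function $\mu$ depends only on $Z_1$ and also only on $Z_2$, and is therefore constant. Thus $w=\mu h+\ell(z)$ with $\ell$ affine.

Put $\Phi=\frac12\mu h^2+\ell h$. Direct differentiation shows that $\Phi_{ijk}$ equals the left side of (3.4). Hence $\Phi$ is a polynomial of degree at most two. Take $q=\frac12\mu x_n^2+\ell(z)x_n-\Phi(z)$. On the graph $q=0$ and $\partial q/\partial x_n=w$, and (3.1) gives the normalization.

Q.E.D.

**Theorem 3.1. Regions Admitting a Faithful Interior Function.** *If $R$ admits a faithful $I$-function, then $R$ is convex. If also $n\ge3$, then $R$ is an ellipsoid.*

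**Proof.** Theorem 2.1 for kind (a) shows that $H$ is positive semidefinite at every boundary point. So $R$ is locally convex. A closed, connected, locally convex set is convex, by the Tietze–Nakajima theorem [12].

Let $n\ge3$. The set of boundary points with $K>0$ is open. It is nonempty, since it contains any point of $R$ farthest from the origin. Let $U$ be one of its components. By (2.7), Lemma 3.1 applies near every point of $U$.

Two of the resulting polynomials $q,q'$ coincide if their pieces of boundary overlap. To see this, choose $x_0\in R^o$ very near a point of the overlap, and choose $t$ with $q'(x_0)=tq(x_0)$. An open set of lines through $x_0$ meets the overlap twice. On each such line $q'-tq$ has three zeros, so $q'=tq$ identically. The normalization gives $t=1$.

Thus one polynomial $q$ serves on all of $U$, and $K=|\nabla q|^{-(n+1)}$ is bounded away from zero there. So $U$ is closed as well as open, and $U=\partial R$.

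Take $x_0\in R^o$ with $q(x_0)>0$. On every line through $x_0$, the polynomial $q$ has a zero on each side of $x_0$, at the two boundary points. Its quadratic part is therefore negative definite, and $R=\{q\ge0\}$.

Q.E.D.

The conventional penalty functions are restricted further, even in the plane.

**Corollary 1. Barriers Formed from One Constraint Function.** *If a function $j(g(x),r)$ of kind (b) is faithful, then $K|\nabla g|^{n+1}$ is a positive constant on $\partial R$.*

**Proof.** The region is convex by Theorem 3.1. On a component $U$ of $\{K>0\}$, Theorem 2.1 gives (3.2) with $\xi=-\nabla\ln\gamma$. By (3.1) and (3.3), $K|\nabla g|^{n+1}$ is constant on $U$. As before, $U$ is then closed and equals $\partial R$.

Q.E.D.

For example, let $g=1-x_1^4-x_2^4$. The curvature of the boundary vanishes at four points, so no barrier depending only on $g$ and $r$ is faithful. This includes $-r\ln g$ and $r/g$. Section 4 nevertheless provides a faithful barrier for this region.

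**Corollary 2. Exterior Functions.** *No differentiable $O$-function vanishing on $R$ is faithful, even if $R$ is a ball. If $n\ge3$ and $R$ is convex but not an ellipsoid, then no differentiable $O$-function at all is faithful.*

**Proof.** For the first assertion, apply Theorem 2.1 for kind (d) at a point where $H$ is positive definite. It would require both $\eta<0$ and $\eta>0$. For the second, kind (c) gives (2.7). The proof that $R$ is an ellipsoid used only (2.7) and convexity.

Q.E.D.

**Corollary 3. Cubic Objectives.** *Every $I$-function on $R$ has a false limit for some cubic objective.*

**Proof.** In Lemma 2.1 use the pairs $(\pm e_i,\pm1)$, which satisfy (2.1) for all $(\xi,\eta)$ and some $\epsilon$. Add a large multiple of $s^3$ to each trial objective, so that $a\ge a_0>0$. The rest of the proof is unchanged.

Q.E.D.

## 4. Faithful Interior Functions for Convex Regions

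Throughout this section $f$ is quadratic with Hessian $Q$, and we write $Q(x,x')=x\cdot Qx'$.

Faithfulness is invariant under affine changes of variable, so among ellipsoids it suffices to treat the unit ball. The proof uses the convexity of the secular function, as in the work of Martínez [10] and of Wang and Xia [13] on trust-region problems.

**Theorem 4.1. Faithfulness of the Logarithmic Barrier on a Ball.** *Let $g=\frac12(1-|x|^2)$ and $R=\{g\ge0\}$. If local minima $x^k$ of $f-r_k\ln g$ converge to $\bar x$ as $r_k\to0$, then $\bar x$ is a local solution of (A).*

**Proof.** Write $\nabla f=c+Qx$. Put $\mu_k=r_k/g(x^k)>0$ and $A_k=Q+\mu_k\mathrm{Id}$. The conditions for a local minimum are
$$A_kx^k=-c,\qquad A_k+\frac{\mu_k}{g(x^k)}\,x^k(x^k)^T\succeq0. \tag{4.1}$$
If $|\bar x|<1$, these give $\nabla f(\bar x)=0$ and $Q\succeq0$, so $\bar x$ is a solution.

Let $|\bar x|=1$. Then $\mu_k\to\mu\ge0$. The matrix $A=Q+\mu\,\mathrm{Id}$ satisfies $A\bar x=-c$ and is positive semidefinite on $\bar x^\perp$. If $A\succeq0$, then $\bar x$ minimizes $f-\mu g$ over $E^n$ and is a global solution. We may therefore suppose that $A$, and $A_k$ for large $k$, has a negative eigenvalue.

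By (4.1), $A_k$ is positive semidefinite on $(x^k)^\perp$. Its kernel must be orthogonal to $x^k$, since otherwise $A_k\succeq0$. So $x^k=A_kv$ for some $v$. We claim that $x^k\cdot v<0$. If $x^k\cdot v>0$, then $E^n$ is the $A_k$-orthogonal sum of $(x^k)^\perp$ and the line of $v$, and again $A_k\succeq0$. If $x^k\cdot v=0$, then $v$ is a null vector of the semidefinite matrix in (4.1), which gives $x^k=0$.

Diagonalize $Q$, with eigenvalues $q_i$, and put
$$\psi(t)=\sum_{c_i\ne0}\frac{c_i^2}{(q_i+t)^2}.$$
Since $c=-A\bar x$, the function $\psi$ is smooth and convex near $\mu$. The preceding paragraph gives
$$\psi(\mu_k)=|x^k|^2<1=\psi(\mu),\qquad \psi'(\mu_k)=-2\,x^k\cdot v>0 .$$
Hence $\psi'(\mu)\ge0$, and convexity forces $\mu_k<\mu$. It follows that $\mu>0$ and $\psi'(\mu)\ge\psi'(\mu_k)>0$.

The matrix $A$ is nonsingular. Indeed, a nonzero $e\in\ker A$ is orthogonal to $c$ and satisfies $A_ke=(\mu_k-\mu)e$. It is therefore orthogonal to $x^k$, and $e\cdot A_ke<0$ contradicts (4.1).

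Finally, $\bar x\cdot A^{-1}\bar x=-\frac12\psi'(\mu)\ne0$. So $A$ is nondegenerate on $\bar x^\perp$, and hence positive definite there. Together with $\mu>0$, this is the second-order sufficient condition at $\bar x$.

Q.E.D.

Now let $R$ be any convex body in the plane, scaled to have area one.

**Definition.** For $x\in R^o$ let
$$M(x)=\min\{\|\rho\|_\infty:\ \rho\text{ is a probability density on }R\text{ with mean }x\},$$
and put $B(x)=\big(\max\{M(x)-2,\,0\}\big)^3$.

The function $1/M$ is the zonoid depth of Koshevoy and Mosler [9]. The sublevel sets of $M$ are the Ulam floating bodies of Huang, Slomka and Werner [8].

For an angle $\theta$, put $\tau=(\cos\theta,\sin\theta)$ and $\nu=(-\sin\theta,\cos\theta)$. For $0<\alpha<1$, let $S(\theta,\alpha)=R\cap\{\nu\cdot x\le c\}$ be the cap of area $\alpha$. Denote its centroid by $m(\theta,\alpha)$, the length of its chord by $L$, and the midpoint of the chord by $o$.

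**Lemma 4.1. Properties of $B$.** *The function $B$ is convex and of class $C^2$ on $R^o$, and $rB(x)$ is an $I$-function. Each point with $M>1$ has the form $m(\theta,\alpha)$, with $M=1/\alpha$ and $\nabla M$ a negative multiple of $\nu$. Moreover*
$$\partial_\theta m=\frac{L^3}{12\alpha}\,\tau. \tag{4.2}$$

**Proof.** The minimum defining $M$ is attained, by weak\* compactness. The function $M$ is convex and finite on $R^o$, hence continuous. It tends to $+\infty$ at $\partial R$, because no bounded density has its mean on the boundary.

Among densities bounded by $1/\alpha$, the uniform density on $S(\theta,\alpha)$ is the unique minimizer of the mean of $\nu\cdot x$. So the boundary of the convex set $\{M\le1/\alpha\}$ consists exactly of the points $m(\theta,\alpha)$. Since $M$ is convex with least value $1$, this boundary is the level set $\{M=1/\alpha\}$.

Integrals of continuous functions over the cap are $C^1$ in $(\theta,c)$. Keeping the area fixed gives $\partial_\theta c=-\tau\cdot o$. Therefore
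$$\alpha\,\partial_\theta m=\int_{\rm chord}x\;\tau\cdot(x-o)=\frac{L^3}{12}\,\tau,\qquad \partial_\alpha(\alpha m)=o .$$
The first of these is the metacenter formula of Bouguer and Dupin [2], [4].

Since $c-\nu\cdot m>0$, the map $(\theta,\alpha)\mapsto m$ is a local $C^1$ diffeomorphism. Its inverse satisfies $\nabla\alpha=\alpha\nu/(c-\nu\cdot m)$, which is itself $C^1$. Hence $M=1/\alpha$ is $C^2$ where $M>1$, and the assertions about $B$ follow.

Q.E.D.

Let $\Gamma$ be the arc of $\partial R$ that, together with the chord, bounds the cap. We say that $f$ has a *dip* on $\Gamma$ if there are points $q_1,q,q_2$, in this order along $\Gamma$, with $f(q)<\min\{f(q_1),f(q_2)\}$.

The next lemma transfers a local minimum from the interior to the boundary. The sign argument is modeled on Herglotz's proof of the four-vertex theorem.

**Lemma 4.2. Transfer to the Boundary.** *Suppose that $\nabla f(m)=\lambda\nu$ and*
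$$\alpha\lambda+\frac{L^3}{12}\,Q(\tau,\tau)\ge0. \tag{4.3}$$
*Then $f$ is constant on $\Gamma$ or has a dip on $\Gamma$.*

**Proof.** Use the coordinates $s=\tau\cdot(x-o)$ and $y=\nu\cdot(x-o)$. Orient $\Gamma$ from $(-L/2,0)$ to $(L/2,0)$. Because $\nabla f$ is affine, its integral over the cap is $\alpha\lambda\nu$. Green's theorem, after the contribution of the chord is subtracted, gives
$$\int_\Gamma y\,df=0,\qquad \int_\Gamma s\,df=\alpha\lambda+\frac{L^3}{12}\,Q(\tau,\tau)\ge0. \tag{4.4}$$

Suppose that $f$ is nonconstant and has no dip. Then $f$ is nondecreasing up to some point $q=(s_q,y_q)$ of $\Gamma$, and nonincreasing afterward.

If $q$ is an endpoint, then $df$ has one sign. Since $y<0$ on the open arc, this contradicts the first equation in (4.4).

Otherwise $y_q<0$. The linear form $\ell=s-(s_q/y_q)\,y$ is negative on $\Gamma$ before $q$ and positive after $q$. Hence $\int_\Gamma\ell\,df<0$, which again contradicts (4.4).

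Q.E.D.

**Theorem 4.2. A Faithful Barrier for Every Plane Convex Body.** *The $I$-function $rB(x)$ is faithful.*

**Proof.** Let local minima $x^k$ of $f+r_kB$ converge to $p$, with $r_k\to0$. We must show that $p$ is a local solution or a limit of local solutions. If $p\in R^o$, then $B\in C^2$ gives $\nabla f(p)=0$ and $Q\succeq0$, so $p$ is a solution. Let $p\in\partial R$.

By Lemma 4.1, $x^k=m(\theta_k,\alpha_k)$ with $\alpha_k\to0$, and $\nabla f(x^k)=\lambda_k\nu_k$ with $\lambda_k>0$. The barrier is constant along the curve $\theta\mapsto m(\theta,\alpha_k)$, so $f$ has a local minimum along it at $\theta_k$.

By (4.2), the derivative of $f$ along this curve is a positive multiple of $\nabla f(m)\cdot\tau$. The latter is a $C^1$ function of $\theta$ that vanishes at $\theta_k$. Its derivative there is $L_k^3Q(\tau_k,\tau_k)/(12\alpha_k)+\lambda_k$, and this must be nonnegative. So (4.3) holds for every large $k$.

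Pass to a subsequence along which $\nu_k\to\nu$, $\tau_k\to\tau$, and the caps $S_k$ converge to a convex set $S$. Since $\alpha_k\to0$, the set $S$ lies in the face of $R$ on which $\nu\cdot x$ is least. Thus $\nu$ is an inward normal at $p\in S$, and $\nabla f(p)=\lambda\nu$ with $\lambda\ge0$. If $Q\succeq0$, then $p$ is a global solution. Assume from now on that $Q$ has a negative eigenvalue.

The centroid of a plane convex set satisfies $x^k-\frac12(S_k-x^k)\subset S_k$. The same inclusion holds in the limit, which leaves two possibilities.

**(I)** $S$ is a segment with $p$ in its relative interior. Then $R$ coincides with a half-plane near $p$. Join points of $S_k$ to a fixed interior point of $R$. The joining segments cross the chord within $o(1)$ of their starting points, so $\liminf L_k\ge\operatorname{diam}S>0$. Now (4.3) gives $Q(\tau,\tau)\ge0$.

**(II)** $S=\{p\}$. Then the arcs $\Gamma_k$ shrink to $p$, and Lemma 4.2 applies to each of them.

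Place $p$ at the origin with $f(p)=0$, and write $x=s\tau+y\nu$.

*Suppose first that $\lambda>0$.* In case (I),
$$f=\lambda y+\tfrac12Q(\tau,\tau)s^2+O(|y||x|),$$
which is nonnegative near $p$ for $y\ge0$. So $p$ is a local solution.

In case (II), Lemma 4.2 gives local minima $q^k\to p$ of $f$ restricted to $\partial R$. Fix $x_0\in R^o$. Near $p$, the region $R$ is the epigraph of a continuous function in the direction $x_0$. The function $f$ increases in that direction, because $\nu\cdot x_0>0$. So $q^k$ is a local solution for large $k$.

*Suppose now that $\lambda=0$.* Then $f=\frac12Q(x,x)$ and $Qx^k=\lambda_k\nu_k$. The range of $Q$ is closed, so $\nu=Qd$ for some $d$. Since $x^k\in R$,
$$0\le\nu\cdot x^k=\lambda_k\,d\cdot\nu_k ,$$
and in the limit $Q(d,d)=d\cdot\nu\ge0$. If $Q$ were negative semidefinite, this would give $\nu=Qd=0$. So $Q$ is indefinite, hence nonsingular, and $x^k/\lambda_k\to d$.

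In case (I) we have $Q(\tau,\tau)\ge0$, $Q(d,d)\ge0$ and $Q(\tau,d)=0$. As $Q$ is indefinite, $d$ must be parallel to $\tau$, and so $Q(\tau,\tau)=0$. Then $f=y(b_1s+b_2y)$ with $b_1\ne0$. The points $(s,0)$ near $p$ with $b_1s>0$ are local solutions, and they accumulate at $p$.

In case (II), factor $f=\ell_1\ell_2$ into independent linear forms. Since $f(d)\ge0$, we may choose the signs so that $\ell_1(d)\ge0$ and $\ell_2(d)\ge0$. For $x\in R$,
$$0\le\nu\cdot x=\ell_1(d)\ell_2(x)+\ell_2(d)\ell_1(x). \tag{4.5}$$
So $R$ misses the open quadrant in which both forms are negative. Let $P$ be the closed quadrant in which both are nonnegative. We show that $R\subset P$, which makes $p$ a global solution.

Consider the two short arcs of $\partial R$ issuing from $p$. By convexity, on each arc each $\ell_i$ is either identically zero or strictly monotone. So on each arc, one of three things happens:

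- $f$ strictly increases away from $p$;
- $f$ strictly decreases away from $p$;
- the arc is a segment on which $f=0$.

A dip on $\Gamma_k$ is possible only if $f$ increases on both arcs. By (4.5) both arcs then lie in $P$. The tangent cone of $R$ at $p$ therefore lies in $P$, and so does $R$.

If there is no dip, then $f$ is constant on $\Gamma_k$, which is not a straight segment. The two arcs are then non-collinear segments on which $f=0$. So the tangent cone is one of the four quadrants, and it contains $d$. It is not $-P$. If it were $\{\ell_1\ge0\ge\ell_2\}$, then $\ell_2(d)=0$ and $\ell_1(d)>0$, and (4.5) would fail on $R^o$. The opposite quadrant is excluded in the same way. Hence the tangent cone is $P$.

Q.E.D.

Theorems 3.1, 4.1 and 4.2 together give the result announced in the Introduction.

**Corollary 1. The Converse of the Local Convergence Theorem.** *Let $R\subset E^n$, $n\ge2$, be compact and connected with $C^4$ boundary. There is an $I$-function having no false limit for any quadratic objective if and only if either $n=2$ and $R$ is convex, or $R$ is an ellipsoid. In these cases it can be taken in the conventional form $rI(x)$, with $I$ convex and of class $C^2$.*

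## ABSTRACT

Every barrier in Fiacco's axiomatic class produces local minima converging to each isolated local solution of a constrained problem. We ask when the barrier can be chosen so that, for every quadratic objective, its local minima accumulate only in the closure of the set of local solutions. For a compact connected region with $C^4$ boundary in dimension at least two, this is possible exactly when the region is a convex set in the plane or an ellipsoid. Every plane convex body, smooth or not, has such a barrier, built from its curves of buoyancy. On compact connected $C^4$ regions, no differentiable exterior penalty vanishing on the region has the property, and no barrier has it for all cubic objectives.
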